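# Discretization of Multivariate Rational Approximation without a Lower Bound on the Denominator

Claude

*Autonomous unpublished manuscript*

Uniform approximation by quotients of polynomials in $k$ variables is considered on a compact set $X$ and on its finite subsets, with denominators required only to be positive. If $X$ is star-shaped with respect to a cube, it is shown that any approximation of degree $d$ on a subset of density $\delta$ can be averaged into a pole-free approximation of the same type on $X$. The error grows by at most $\omega(f,Cd\delta)$, where $C$ depends only on $X$. For the grid of spacing $1/N$ in the unit cube, $k\ge2$, and type $(d,d)$, the worst discretization error under a concave modulus $\omega$ has exact order $\omega(\min(d/N,1/d))$. On other sets the discrete minimal errors may fail to converge to the minimal error on $X$. Convergence holds on all compact, smoothly bounded, possibly disconnected sets $\{F\ge0\}$ with $\deg F\le 2s$ precisely in Hilbert's three cases: $k=1$, $2s=2$, and $(k,2s)=(2,4)$. For such sets in the plane with $s\ge2$, raising both degrees by $s-2$ always repairs the failure, and this number is best possible.

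## 1. Introduction

A best uniform rational approximation in several variables is usually computed on a large finite subset of the region of interest. Kaufman, McCormick, and Taylor [9] gave an adaptive differential-correction algorithm for this purpose and supported it with a discretization theorem. Their normalized denominators satisfy $Q\ge\eta$, with $\eta=10^{-11}$ in their code. They point out that their proofs require this floor, although the algorithm could be run without it. We ask whether the floor is needed for the conclusion. *On which regions does the least error on a fine finite subset, subject only to $Q>0$ there, approach the least error on the whole region?*

The difficulty is that a denominator which is positive at the data points may vanish between them. Such spurious poles are a practical problem in several variables [1], and bounds on the denominator remain in use [14]. Discretization of linear problems is treated by Cheney [4], and of rational and other nonlinear problems by Dunham [5] and Dunham and Williams [6]. The multivariate rational estimates known to us assume either a floor or some nondegeneracy of the best approximation, and their constants depend on that assumption. Boehm [3] proved existence of best approximations when denominators may vanish. Limits of discrete approximations are of this kind, but his theorem does not say whether pole-free functions can match their error.

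We first show that on star-shaped sets no such assumption is needed. Applying one positive averaging operator to both numerator and denominator gives an explicit bound, valid for every continuous function. For uniform grids in two or more variables we find the exact dependence on the degree. We then show that for general regions the answer depends on the algebraic degree of the boundary. The floor is never needed on an annulus or on two disjoint discs, but it can be needed on three discs. The dimensions and degrees in which it is never needed turn out to be those in which every nonnegative polynomial is a sum of squares [8].

Our results concern minimal errors and approximations constructed from the discrete ones. We do not assert that the discrete approximations themselves converge. We also treat only polynomial numerators and denominators, whereas [9] allows general bases.

## 2. Notation and Description of the Averaging Procedure

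Let $X\subset\mathbb R^k$ be compact with nonempty interior, and let $f\in C(X)$. Distances, and the modulus of continuity $\omega(f,\cdot)$, refer to the maximum norm. Let $\Pi_n$ denote the real polynomials of total degree at most $n$. For nonempty compact $Y\subseteq X$, put
$$\rho_{n,m}(f,Y)=\inf\Big\{\max_Y|f-P/Q| : P\in\Pi_n,\ Q\in\Pi_m,\ Q>0\text{ on }Y\Big\}.$$
Thus $\rho_{n,m}(f,Y)\le\rho_{n,m}(f,X)$. The density of $Y$ is $\delta(Y)=\max_{x\in X}\min_{y\in Y}|x-y|$. We call $X$ *faithful* if
$$\rho_{n,m}(f,Y_j)\to\rho_{n,m}(f,X)$$
for all $n,m,f$ and all finite $Y_j\subset X$ with $\delta(Y_j)\to0$.

A *smoothly bounded set of degree at most $2s$* is a nonempty compact set $X=\{F\ge0\}$, where $F\in\Pi_{2s}$ and $\nabla F\ne0$ at every real zero of $F$. Such a set is the closure of its interior. It need not be connected.

Fix $d\ge\max(n,m,1)$ and a finite set $Y\subset X$. A linear map $T$ on $\Pi_d$ is an *averaging of radius $\kappa$* if $T\Pi_\ell\subseteq\Pi_\ell$ for $\ell\le d$ and, for each $x\in X$, there are weights $\lambda_y\ge0$ with sum 1 such that
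$$Tp(x)=\sum_{y\in Y,\ |y-x|\le\kappa}\lambda_y\,p(y)\qquad\text{for all }p\in\Pi_d. \tag{1}$$
The procedure is to compute $P/Q$ on $Y$ by any method and replace it by $TP/TQ$. We use two choices of $T$.

**(a) Uniform grids.** Let $X=[0,1]^k$ and $Y=G_N=\{0,1/N,\dots,1\}^k$, with $N\ge d$. Let $B$ be the cardinal B-spline of degree $d$, which is positive on $(0,d+1)$ and zero elsewhere. Set
$$Tp(x)=\sum_{j\in\mathbb Z^k}p(j/N)\prod_{i=1}^kB\big(d+(N+1-d)x_i-j_i\big),\qquad \kappa=d/N.$$

**(b) Scattered points.** Let $X$ be star-shaped with respect to every point of a cube $x^0+[-r,r]^k$. Every convex body has this property. Let $Y$ have density $\delta$, and put
$$b=120k^2(d+1)\delta,\qquad \kappa=(b/r)\operatorname{diam}X.$$
If $b>r$, let $Tp$ be the constant $p(y_0)$ for a fixed $y_0\in Y$. Otherwise set
$$Tp(x)=\int_{\mathbb R^k}p\Big(x+\frac br(x^0-x)+\frac b{6k}u\Big)w(u)\,du,\qquad w(u)=c\prod_{i=1}^k\Big(\frac{\sin u_i}{u_i}\Big)^{2d+2},$$
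where $c$ is chosen so that $\int w=1$.

## 3. Discretization and Related Results

We first verify (1). In case (b) we pass from an $L^1$ sampling inequality to a positive quadrature rule by duality, as Mhaskar, Narcowich, and Ward [11] did on the sphere.

**Lemma 1.** *In both cases $T$ is an averaging of radius $\kappa$.*

*Proof.* (a) For $\ell\le d$, the sum $\sum_{j\in\mathbb Z}j^\ell B(v-j)$ is a monic polynomial of degree $\ell$ in $v$ (Schoenberg [13]). Hence $T1=1$ and $T\Pi_\ell\subseteq\Pi_\ell$. For $x\in X$, a nonzero weight requires
$$-1+(N+1-d)x_i<j_i<d+(N+1-d)x_i.$$
This gives $0\le j_i\le N$ and $|j_i-Nx_i|<d$.

(b) The case $b>r$ is trivial, so let $b\le r$. Clearly $T1=1$ and $T\Pi_\ell\subseteq\Pi_\ell$. Fix $x\in X$. The map
$$A(u)=\Big(1-\frac br\Big)x+\frac br\Big(x^0+\frac r{6k}u\Big)$$
sends $K=[-6k,6k]^k$ to points of $X$ within $\kappa$ of $x$. Divide $K$ into closed cubes of side $h=1/(10k(d+1))$. The image of each has side $2\delta$ and so contains a point of $Y$. By Farkas' lemma, it suffices to show that $\int pw\ge0$ whenever $p\in\Pi_d$ is nonnegative on $K\cap A^{-1}(Y)$. Put $g=pw$, and let $g^-$ be its negative part.

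If $q$ is univariate of degree at most $d$ and $\max_{[-1,1]}|q|=1$, then $\int_{-1}^1|q|\ge2/(d+1)^2$ by Legendre expansion. Also $|q(u)|\le(2|u|)^d$ for $|u|\ge1$, by Chebyshev's inequality. The proportion of $\int|q(u)|(\sin u/u)^{2d+2}du$ coming from $|u|>6k$ is therefore at most
$$\frac{d+1}2(3k\sin^21)^{-d-1}\le\frac{d+1}2(2k)^{-d-1}\le\frac1{4k}.$$
Applying this in each variable gives $\int_{\mathbb R^k\setminus K}|g|\le\frac14\|g\|_1$.

Each small cube $\Delta$ contains a point $v$ with $g(v)\ge0$. Let $I$ run over the nonempty subsets of $\{1,\dots,k\}$, and let $\partial_I=\prod_{i\in I}\partial_i$. The identity
$$g(v)-g(u)=\sum_I\int_{u_I}^{v_I}\partial_Ig(t_I,u_{I^c})\,dt_I$$
gives $\int_\Delta g^-\le\sum_Ih^{|I|}\int_\Delta|\partial_Ig|$. Now $g$ is integrable and entire of exponential type $2d+2$ in each variable. Bernstein's inequality [12, Chapter 3] gives $\|\partial_Ig\|_1\le(2d+2)^{|I|}\|g\|_1$, so
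$$\int_Kg^-\le\Big[\Big(1+\frac1{5k}\Big)^k-1\Big]\|g\|_1\le\tfrac14\|g\|_1.$$
Thus $\int g=\|g\|_1-2\int g^-\ge0$. ∎

**Theorem 2.** *Let $X,Y,T,\kappa$ be as in* (a) *or* (b)*. Suppose $P\in\Pi_n$, $Q\in\Pi_m$, and $Q>0$ on $Y$. Then $TQ>0$ on $X$, and $(TP/TQ)(x)$ is a convex combination of the values $(P/Q)(y)$ with $y\in Y$, $|y-x|\le\kappa$. Consequently*
$$\max_X|f-TP/TQ|\le\max_Y|f-P/Q|+\omega(f,\kappa)$$
*and*
$$0\le\rho_{n,m}(f,X)-\rho_{n,m}(f,Y)\le\omega(f,\kappa).$$
*In particular, every compact set which is star-shaped with respect to a cube is faithful.*

*Proof.* Positivity follows from (1), and
$$\frac{TP(x)}{TQ(x)}=\sum_y\frac{\lambda_yQ(y)}{TQ(x)}\,\frac{P(y)}{Q(y)}.$$
The coefficients are nonnegative with sum 1, and $|f(x)-f(y)|\le\omega(f,\kappa)$ in every term. ∎

Restricted ranges are carried along as well. If $l,u\in C(X)$ and $l\le P/Q\le u$ on $Y$, then $l-\omega(l,\kappa)\le TP/TQ\le u+\omega(u,\kappa)$ on $X$. Constant bounds, such as nonnegativity, are preserved exactly.

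The factor $d$ in the radius cannot be removed, even when the data are fitted exactly.

**Theorem 3.** *Let $X=[0,1]^k$ with $k\ge2$, let $d,N\ge1$, and put $\kappa=\min(d/N,1/d)$. For every $f\in C(X)$,*
$$\rho_{d,d}(f,X)-\rho_{d,d}(f,G_N)\le C_k\,\omega(f,\kappa).$$
*For every concave modulus of continuity $\omega$, there is an $f$ with $\omega(f,\cdot)\le\omega$ such that*
$$\rho_{d,d}(f,G_N)=0,\qquad\rho_{d,d}(f,X)\ge\omega(\kappa)/400.$$

*Proof.* The upper bound is Theorem 2 if $N\ge d^2$. Otherwise it follows from Jackson's estimate $\rho_{d,0}(f,X)\le C_k\omega(f,1/d)$.

Let $\beta=\omega(\kappa)/400$. We construct an $f$ with $\rho_{d,d}(f,G_N)=0$ and two further properties:

(i) $|f|\le\beta$, and $f$ has Lipschitz constant at most $400\beta/\kappa$;

(ii) $f$ takes the values $\pm\beta$ alternately at $d+2$ collinear points.

Since $\omega(t)\ge\omega(\kappa)\min(1,t/\kappa)$, property (i) gives $\omega(f,\cdot)\le\omega$. By (ii), an error below $\beta$ would force the numerator to change sign $d+1$ times on a line, which is impossible.

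*Case* 1. $d=1$ or $N<d$. Here $1/\kappa=\max(N,d)$. Let $L$ be the least multiple of $N$ with $L\ge2d$, so that $L\le3/\kappa$. Then $f=\beta\sin2\pi Lx_1$ vanishes on $G_N$ and satisfies (i) and (ii).

*Case* 2. $2\le d\le N$. Put $J=\lfloor d/2\rfloor\ge d/3$. For real $v$, write $\xi=20v/J$ and define
$$U(v)=\sum_{j=0}^{2J}\frac{(-2\pi iv)^j}{j!},\qquad D(\xi)=\sum_{j=0}^J\xi^{2j},$$
$$\Phi(v)=e^{2\pi iv}U(v),\qquad\Psi(v)=\Phi(v)/D(\xi).$$
The last term of $U$ has modulus at most $(\pi e|\xi|/20)^{2J}\le4^{-J}\xi^{2J}$. Taylor's theorem and direct differentiation give
$$|\Phi|\le1+2\cdot4^{-J}\xi^{2J}\le D,\qquad|\Phi'|\le2\pi4^{-J}\xi^{2J}.$$
Since $D^2\ge\sum_{j=0}^J(j+1)\xi^{2j}$, we also have
$$|D'|\le\sum_{j=1}^Jj(\xi^{2j-2}+\xi^{2j})\le\min(2D^2,\,2JD).$$
It follows that $|\Psi|\le1$ and
$$|\Psi'|\le2\pi4^{-J}+\frac{20}J\big(2+4J\cdot4^{-J}\big)\le\frac{62}J\le\frac{186}d.$$
Now set
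$$f(x)=\beta\operatorname{Re}\big[e^{2\pi idx_1}\Psi(v)\big],\qquad v=Nx_2-dx_1.$$
Its Lipschitz constant is at most $\beta(2\pi d+186+186N/d)\le400\beta/\kappa$, which proves (i). Along $x_2=dx_1/N$, $0\le x_1\le1$, it equals $\beta\cos2\pi dx_1$, which proves (ii). On $G_N$ we have $e^{2\pi iNx_2}=1$, so $f$ agrees there with the rational function $\beta\operatorname{Re}U(v)/D(20v/J)$ of type $(2J,2J)$. ∎

We turn to sets which need not be star-shaped. Call $(P,Q)\in\Pi_n\times\Pi_m$ a *weak pair of level $t$* if $Q\not\equiv0$ and
$$Q\ge0,\qquad|fQ-P|\le tQ\qquad\text{on }X.$$
Call a finite set *$\Pi_\ell$-independent* if arbitrary values on it can be interpolated from $\Pi_\ell$.

**Lemma 4.** (i) *If $\delta(Y_j)\to0$, there is a weak pair of level $t=\liminf\rho_{n,m}(f,Y_j)$.*

(ii) *Let $(P,Q)$ be a weak pair of level $t$ for which $Z=\{x\in X:Q(x)=0\}$ is finite, and put $Z'=\{z\in Z:|f(z)|>t\}$. If $Z$ is $\Pi_{m+e}$-independent and $Z'$ is $\Pi_{n+e}$-independent, where $e\ge0$, then $\rho_{n+e,m+e}(f,X)\le t$.*

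*Proof.* (i) Along a subsequence, choose approximations $P_j/Q_j$ on $Y_j$ with errors tending to $t$. Normalize the coefficient vector of $(P_j,Q_j)$ to have length 1, and pass to a limit $(P,Q)\ne(0,0)$. Both inequalities hold on $X$ by continuity. If $Q\equiv0$, then $P$ vanishes on $X$ and hence identically, a contradiction.

(ii) Let $t'>t$. Choose $P_1\in\Pi_{n+e}$ equal to $f$ on $Z'$. Choose $Q_1\in\Pi_{m+e}$ equal to 1 on $Z'$, and so large on $Z\setminus Z'$ that $|P_1|<(t'-t)Q_1$ there. Then $g=t'Q_1-|fQ_1-P_1|$ is positive on $Z$. We have
$$t'(Q+\varepsilon Q_1)-|f(Q+\varepsilon Q_1)-(P+\varepsilon P_1)|\ge(t'-t)Q+\varepsilon g.$$
By compactness, the right side is positive on $X$ for small $\varepsilon>0$. So $Q+\varepsilon Q_1>0$ on $X$, and the new quotient has error less than $t'$. ∎

To apply the lemma in the plane, we need to understand linear relations among the values of polynomials on a curve. Let $H(x,y)$ be squarefree of degree $\mu\ge1$, let $C$ be its complex projective curve, and let $\nu:\tilde C\to C$ be the normalization. Thus $\tilde C$ is a disjoint union of compact Riemann surfaces $\tilde C_i$, one for each irreducible component $C_i$. The line at infinity defines a divisor $E$ on $\tilde C$, of degree $\mu_i=\deg C_i$ on $\tilde C_i$. The differential $\theta=dx/H_y=-dy/H_x$ is holomorphic and nonzero at nonsingular affine points.

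We use the classical adjunction theorem. The conductor ideal $\mathfrak c\subset\mathcal O_C$ vanishes exactly at the singular points, and multiplication by $\theta$ gives an isomorphism
$$\mathfrak c(\ell)\cong\nu_*\Omega_{\tilde C}\big((\ell-\mu+3)E\big). \tag{2}$$
This is duality for the finite map $\nu$, combined with $\omega_C\cong\mathcal O_C(\mu-3)$, and it does not require irreducibility [7, Section III.7 and Exercise III.7.2]. We also use the fact that every section of $\mathcal O_C(\ell)$ comes from a polynomial of degree at most $\ell$ [7, Exercise III.5.5].

**Lemma 5.** *Let $\ell\ge\mu$ and $a=\ell-\mu+3$. Suppose that*
$$\sum_{z\in W}c_z\,p(z)=0\qquad\text{for all }p\in\Pi_\ell,$$
*where $W$ is a nonempty finite set of affine points of $C$ and all $c_z\ne0$. Then the set $W_0$ of nonsingular points in $W$ is nonempty. There is a unique meromorphic function $\phi$ on $\tilde C$ which vanishes on $aE$, has simple poles at the points of $W_0$ and no other poles, and satisfies $\operatorname{res}_z(\phi\theta)=c_z$ for $z\in W_0$.*

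*Proof.* The relation extends to complex polynomials. Since $aE$ has positive degree on each component, (2) gives $H^1(\mathfrak c(\ell))=0$. Hence polynomials of degree at most $\ell$ map onto the sections of $(\mathcal O_C/\mathfrak c)(\ell)$. In particular they take arbitrary values at the affine singular points, so $W_0\ne\varnothing$.

By (2), every differential $\alpha$ with poles bounded by $aE$ equals $p\theta$, where $\deg p\le\ell$ and $p$ vanishes at the affine singular points. Therefore
$$\sum_{z\in W_0}c_z\,(\alpha/\theta)(z)=0.$$
By Serre duality, this is exactly the condition for a meromorphic section of $\mathcal O_{\tilde C}(-aE)$ with the prescribed principal parts to exist. The difference of two solutions is holomorphic and vanishes on $E$, so it is zero. ∎

The next proof uses the interlacing of zeros and poles on an oval, a device familiar from the theory of separating functions on real curves (see [10]).

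**Lemma 6.** *Let $S$ be a real squarefree polynomial in two variables whose real zero set $O$ is nonempty and compact, with $\nabla S\ne0$ on $O$. For every continuous $\tau:O\to\{-1,1\}$, there is an $S_1\in\Pi_{\deg S}$ with $\tau S_1>0$ on $O$.*

*Proof.* Suppose not. The theorem on linear inequalities [4, Chapter 1] then gives a relation as in Lemma 5, with $H=S$, $\ell=\mu$, $W\subset O$, and $\tau(z)c_z>0$. By uniqueness, the resulting $\phi$ is real on $O\setminus W$.

The set $O$ is a finite union of smooth ovals. Parametrize each by a real variable $u$ with $du=\theta$. Near a pole, $\phi=c_z/(u-u_z)+O(1)$, and the numbers $c_z$ on one oval have the same sign. Thus $\phi$ has a zero on each of the arcs into which its poles cut an oval.

On a component $\tilde C_i$ containing a pole, $\phi$ therefore has at least as many affine zeros as poles. It also vanishes at infinity. This is impossible, since a nonconstant meromorphic function has equally many zeros and poles. ∎

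**Theorem 7.** *Let $X\subset\mathbb R^2$ be smoothly bounded of degree at most $2s$, and put $e=\max(s-2,0)$. For all $n,m$, all $f\in C(X)$, and all finite $Y_j\subset X$ with $\delta(Y_j)\to0$,*
$$\rho_{n+e,m+e}(f,X)\le\liminf_{j\to\infty}\rho_{n,m}(f,Y_j).$$
*For each $s\ge3$, the statement is false with any smaller $e$.*

*Proof.* Let $t$ be the lower limit. Using Lemma 4(i), choose a weak pair $(P,Q)$ of level $t$ with $\deg Q$ least. The set where $Q\ne0$ is dense in $X$. If $P\equiv0$, it follows that $|f|\le t$, and we are done. So assume $P\not\equiv0$.

*Step* 1. *We reduce to a denominator with finitely many zeros in $X$.* Let $H$ be an irreducible real factor of $Q$ having infinitely many zeros in $X$. At all but finitely many of these zeros, $\nabla H\ne0$ and no other irreducible factor of $PQ$ vanishes. Let $z$ be such a zero.

Since $P/Q$ is bounded on a dense subset of $X$, its behavior near $z$ shows that $H$ divides $P$ at least as often as it divides $Q$. If $H^2$ divided $Q$, cancelling it would give a weak pair of lower degree. So $H$ is a simple factor, and $Q$ takes both signs in every neighborhood of $z$. Hence $z$ is not interior to $X$, and $F(z)=0$. There are infinitely many such $z$, so $H$ divides $F$.

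If there are any factors $H$ of this kind, let $S$ be their product and write $F=SS'$. Then $S$ divides $P$ and $Q$, and $Q/S$ has finitely many zeros in $X$. On the real zero set $O\subset X$ of $S$ we have $S'\nabla S=\nabla F\ne0$. Since $SS'\ge0$ on $X$, the function $\tau=\operatorname{sgn}(S+S')$ is continuous and nonzero on $X$, and $\tau S=|S|$.

Take $S_1$ from Lemma 6. For small $\varepsilon>0$, the polynomial $S^*=S+\varepsilon S_1$ satisfies $\tau S^*>0$ on $X$. Thus $S^*/S>0$ on the dense set $X\setminus O$, and
$$(S^*P/S,\ S^*Q/S)\in\Pi_n\times\Pi_m$$
is a weak pair of level $t$ whose denominator has finitely many zeros in $X$. Rename it $(P,Q)$.

*Step* 2. *If $0\ne p\in\Pi_j$, every finite set of isolated points of $X\cap\{p=0\}$ is $\Pi_{j+e}$-independent.* Otherwise some subset $W$ supports a relation as in Lemma 5, with $H$ the squarefree part of $p$ and $\ell=j+e$. Here $a\ge e+3>s$. Choose a component $C_i$ meeting $W_0$. On $\tilde C_i$ the function $\phi$ is nonconstant and has at least $a\mu_i$ zeros, so
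$$\#(W_0\cap C_i)\ge a\mu_i>s\mu_i. \tag{3}$$

Near $z\in W_0\cap C_i$, the real zeros of $H$ form an analytic arc on $C_i$. This arc lies outside $X$ except at $z$, so $F<0$ on it except at $z$, where $F=0$. Hence $F$ is not identically zero on $C_i$, and vanishes at $z$ to order at least two. Bézout's theorem gives $2\,\#(W_0\cap C_i)\le2s\mu_i$, contradicting (3).

*Step* 3. Let $Z$ and $Z'$ be as in Lemma 4(ii). Step 2 with $p=Q$ shows that $Z$ is $\Pi_{m+e}$-independent. At $z\in Z'$ we have $P(z)=0$, while $|P|\ge(|f|-t)Q>0$ at all other points of $X$ near $z$. So Step 2 with $p=P$ shows that $Z'$ is $\Pi_{n+e}$-independent. Lemma 4(ii) gives the inequality. Sharpness is shown in Example 1 below. ∎

**Theorem 8.** *Let $k,s\ge1$. All smoothly bounded sets of degree at most $2s$ in $\mathbb R^k$ are faithful if and only if*
$$k=1,\qquad\text{or}\qquad2s=2,\qquad\text{or}\qquad(k,2s)=(2,4).$$

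*Proof.* Let $k=1$, and take the weak pair of Lemma 4(i). If $P\equiv0$, then $|f|\le t$. Otherwise $\#Z\le m$ and $\#Z'\le n$, so Lemma 4(ii) applies with $e=0$. If $2s=2$, then $X$ is an ellipsoid and Theorem 2 applies. The case $(2,4)$ is Theorem 7.

Conversely, Example 1 gives an unfaithful set of degree 6 in the plane, and Example 2 gives one of degree 4 in each dimension $k\ge3$. ∎

## 4. Examples and Conclusions

In each example, $Y$ is any finite subset of $X$ avoiding a specified finite set of boundary points. Its density can thus be arbitrarily small.

**Example 1.** For $s\ge3$, let $X$ be the union of the closed Euclidean unit discs with centers $(4j,(-1)^j)$, $1\le j\le s$. It is smoothly bounded, with
$$F=-\prod_{j=1}^s\big[(x-4j)^2+(y-(-1)^j)^2-1\big].$$
The discs touch the $x$-axis at the points $z_j=(4j,0)$, from alternate sides. Choose the sign in $q=\pm\prod_{j=1}^{s-1}(x-4j-2)$ so that $q$ has sign $(-1)^j$ on the $j$th disc, and let $f=1/q$.

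Away from the $z_j$ we have $f=y/(yq)$ with $yq>0$. Hence $\rho_{1,s}(f,Y)=0$ whenever $Y$ avoids these points. A polynomial of degree at most $s-2$ cannot alternate strictly in sign at $s$ collinear points, so
$$\rho_{s-2,m}(f,X)\ge\min_j|f(z_j)|>0\qquad\text{for every }m.$$
An increase of $s-3$ in the degrees is therefore insufficient.

**Example 2.** For $k\ge3$, write the first three coordinates as $x,y,z$, and let
$$F=xyz-z^2-(x^2-1)^2-(y^2-1)^2-\sum_{i>3}x_i^2.$$
This is a strictly concave quadratic function of $(x^2,y^2,z-xy/2,x_4,\dots,x_k)$, and it is positive somewhere. These quantities are local coordinates wherever $xy\ne0$, and $F<0$ wherever $xy=0$. So $X=\{F\ge0\}$ is smoothly bounded, and $f=1/(xy)$ is continuous on it.

On $X$ we have $xyz>0$ except at the four points $(\pm1,\pm1,0,\dots,0)$. Writing $f=z/(xyz)$ shows that $\rho_{1,3}(f,Y)=0$ whenever $Y$ avoids them. No affine function has the strict sign of $xy$ at all four points, so $\rho_{1,3}(f,X)\ge1$.

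**Example 3.** Failure also occurs on connected sets and for diagonal types. Let $n\ge1$, $m\ge3$, and $0<\varepsilon<1$. Choose $t_1<\dots<t_{3n}$ with sum zero, and put $z_j=(t_j,t_j^3)$ and $Q=y-x^3$.

The restrictions of $\Pi_n$ to the curve $Q=0$ are spanned by $1,x,\dots,x^{3n-2},x^{3n}$. The divided difference at $t_1,\dots,t_{3n}$ annihilates all these functions, and its coefficients alternate in sign. Hence no element of $\Pi_n$ alternates strictly in sign at the $z_j$.

On the other hand, some $P\in\Pi_n$ satisfies $P(x,x^3)=\prod_j(x-t_j)$. The gradients of $P$ and $Q$ are independent at each $z_j$. So there are small disjoint triangles, the $j$th with vertex $z_j$, on which $Q>0$ and $|P/Q-(-1)^j|\le\varepsilon$ except at that vertex. Join their bases by narrow corridors in $\{Q>0\}$ to form a simple polygon $X$.

Let $f=P/Q$ outside the triangles and $f=(-1)^j$ near $z_j$, with a continuous convex combination of the two in between. If $Y$ avoids the $z_j$, then
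$$\rho_{n,m}(f,Y)\le\varepsilon,\qquad\rho_{n,m}(f,X)\ge1.$$

All three examples rest on a linear relation of Cayley–Bacharach type among point values. Such relations also underlie Hilbert's nonnegative polynomials that are not sums of squares [8], as developed by Blekherman [2]. We know of no formal implication between Hilbert's theorem and Theorem 8.

For computation on a box or another convex body, the floor can thus be omitted, provided the result is averaged afterwards. On the $101^3$ grid mentioned in [9], averaging an approximation of degree $d\le100$ removes all poles from the cube and adds at most $\omega(f,d/100)$ to the error. On a general region, even an exact fit on arbitrarily fine subsets need not indicate that a good pole-free approximation of that type exists.

Two questions remain open here. We have not determined whether the factor $d$ in Theorem 2 is needed in one variable. Also, the counterexamples used for Theorem 8 are disconnected, and the list of cases may be longer if only connected sets are admitted.
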